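# The Optimal Noise Floor of Gradient Approximations in Derivative-Free Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how far from optimality a descent method can come to rest when its gradients are approximated from function values with errors at most $\epsilon_f$. We consider all approximations that are linear in the function values, with any number of deterministic or random sample points. For strongly convex functions with condition number $\kappa$ in dimension $n\ge3$, we show that the smallest achievable worst-case optimality gap is $(c_n+o(1))\sqrt\kappa\,\epsilon_f$ as $\kappa\to\infty$, with an explicit constant $c_n\sim\sqrt{n/\pi}$. A fixed approximation attains this constant if and only if it has the same mean as smoothing on a sphere. We also show that for every fixed approximation the gap has order either $\sqrt\kappa$ or $\kappa$, and we give a criterion that decides which. For finite differences the gap has order $n\kappa\epsilon_f$.

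## 1 Introduction

Suppose that a smooth function $\phi:\mathbb R^n\to\mathbb R$ is to be minimized using only values of
$$f(x)=\phi(x)+\epsilon(x),\qquad |\epsilon(x)|\le\epsilon_f .$$
Berahas, Cao, Choromanski and Scheinberg [2] write finite differences, linear interpolation, Gaussian smoothing [9] and smoothing on a sphere [4] in the common form
$$g(x)=\sum_{i=1}^N\frac{f(x+\sigma u_i)-f(x)}{\sigma}\,\tilde u_i. \tag{1.1}$$
They compare the cost of ensuring the norm condition $\|g(x)-\nabla\phi(x)\|\le\theta\|\nabla\phi(x)\|$, and the comparison favors finite differences and interpolation. They leave open whether randomization helps in some noisy setting. They also observe that random orthonormal directions get stuck less often than coordinate directions, although their bounds for the two coincide.

Near a minimizer the norm condition can no longer be guaranteed, and the iterates may come to rest at a point where $\mathbb E\,g(x)=0$. We call the largest optimality gap at such a point the *noise floor* of the approximation. Our question is: **among all choices of $(u_i,\tilde u_i)$ in (1.1), which has the lowest noise floor?**

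On strongly convex functions with condition number $\kappa$, the bias bounds of [2] give the same estimate, $2n\kappa\epsilon_f$, for forward differences, orthonormal interpolation and both smoothing methods. We show that the true floors are very different, and we find the optimal one together with its leading constant.

The closest work is by Pasechnyuk-Vilensky, Pavlov, Takáč and Gasnikov [10], who build on Risteski and Li [13]. For problems on a ball with minimizer away from the boundary, they show that a two-point method reaches accuracy $5\sqrt{n\kappa}\,\epsilon_f$. For $\kappa\ge 6$ they also prove a lower bound of order $\min\{\sqrt{n\kappa/\log T},\,n/\log T\}\,\epsilon_f$ for all algorithms with $T$ queries, provided $n\gtrsim\log T$. Thus the order $\sqrt{n\kappa}$ of our upper bound is known.

Our lower bound concerns only approximations of the form (1.1). For these it removes the logarithm and the restrictions on the budget, remains valid for $\kappa\gg n$, and matches the upper bound in the leading constant. Some restriction on the method is necessary for this, since simulated annealing reaches accuracy $O(n\epsilon_f)$ [1].

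Hu, Prashanth, György and Szepesvári [5] distinguish oracles with small gradient bias from oracles that are unbiased for a nearby convex function. Their lower bounds are for worst-case abstract oracles, rather than for a given formula (1.1). Lam, Li and Zhang [7] study minimax linear estimators of the gradient under zero-mean noise.

Our lower bound uses two earlier ideas. Testing all linear formulas on one extremal function is classical in Stechkin's problem [15]. Convex functions with a hidden direction, and their Moreau envelopes, are used in [13, 10].

**Organization.** Sections 1.1 and 1.2 give the setting and the results. Section 2 contains the analysis, and Section 3 discusses its scope. Two calculations are deferred to Appendix A.

### 1.1 Assumptions

Norms of vectors are Euclidean, and $n\ge3$ unless stated otherwise.

**Assumption 1.1 (Bounded noise).** The function $\epsilon$ is Borel and $|\epsilon|\le\epsilon_f$, where $\epsilon_f>0$.

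**Assumption 1.2 (Smoothness and strong convexity).** The function $\phi$ is $\mu$-strongly convex and $\nabla\phi$ is $L$-Lipschitz. We write $\kappa=L/\mu$, and denote the minimizer and minimum by $x^*$ and $\phi^*$.

A *scheme* is the law of the finite list $(u_i,\tilde u_i)_{i\le N}$. The list does not depend on $f$ and is drawn afresh at every iteration. Central formulas are included by using the pairs $(u_i,\tilde u_i/2)$ and $(-u_i,-\tilde u_i/2)$.

**Assumption 1.3 (Unbiasedness on linear functions).** We have $\mathbb E\sum_i\tilde u_iu_i^\top=I$, and $\sum_i\|\tilde u_i\|(1+\|u_i\|^3)$ has a finite second moment.

The mean of (1.1) is described by the vector measure $\nu=\mathbb E\sum_i\tilde u_i(\delta_{u_i}-\delta_0)$:
$$G_\sigma f(x):=\mathbb E\,g(x)=\frac1\sigma\int f(x+\sigma u)\,d\nu(u).$$
We write $\nu_z=z^\top\nu$, use $|\nu|$ for the variation measure, and use $\|\cdot\|$ for the total variation of a measure. A *rest point* is a zero of $G_\sigma f$. The noise floor is
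$$\mathcal E_\sigma=\sup\{\phi(x)-\phi^*:\ G_\sigma(\phi+\epsilon)(x)=0\},\qquad \mathcal E=\inf_{\sigma>0}\mathcal E_\sigma ,$$
where the supremum is over all admissible $\phi$, $\epsilon$ and $x$. Rescaling arguments and values shows that, for a given scheme, $\mathcal E/\epsilon_f$ depends only on $\kappa$.

### 1.2 Summary of Results

Let $U$ be uniform in the unit ball and $\Theta$ uniform on the unit sphere of $\mathbb R^n$. Define
$$R=(U_2^2+\dots+U_n^2)^{1/2},\qquad \Lambda_n=\max_{a\ge0}\,a\,\mathbb E(R-a)_+,\qquad h_n=n\,\mathbb E|\Theta_1|,$$
$$c_n=h_n\sqrt{2\Lambda_n}.$$
Then $\frac{n-1}{n+2}\sqrt{n/\pi}\le c_n\le\sqrt{n/\pi}$; see Appendix A.1.

We call a scheme *spherical* if, up to a rescaling of $\sigma$, its measure is $\nu=n\,\mathbb E[\Theta\,\delta_\Theta]$. Smoothing on a sphere is spherical for every $N$. So is interpolation along a uniformly random orthonormal basis.

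**Table 1.** Noise floors. All unspecified constants are independent of $n$ and $\kappa$. The first two rows hold for $\kappa\ge\kappa_0$, and in the second row the constants depend on the law of the entries.

| Gradient approximation | $\mathcal E/\epsilon_f$ | Result |
|---|---|---|
| Forward or central finite differences | of order $n\kappa$ | Corollary 2.11 |
| Directions with i.i.d. symmetric non-Gaussian entries | of order $\sqrt n\,\kappa$ | Corollary 2.11 |
| Gaussian smoothing | $\le\sqrt{n\kappa/\pi}$ | Theorem 2.5 |
| Spherical schemes | $\le c_n(\sqrt\kappa+C\kappa^{1/4})$ | Theorem 2.5 |
| Every scheme | $\ge c_n(\sqrt\kappa-C)$ | Theorem 2.7 |

The last two rows are the main result. The lower bound allows arbitrary signed weights, any number of samples, and schemes tuned to $L$, $\mu$ and $\epsilon_f$. Among fixed schemes, only the spherical ones attain $c_n$ (Corollary 2.10), and no growth rate strictly between $\sqrt\kappa$ and $\kappa$ occurs (Theorem 2.9).

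## 2 Gradient Approximations and Noise Floors

Let $\mathcal C$ be the class of convex functions with $1$-Lipschitz gradient. For $\psi\in\mathcal C$ we have [8, Theorem 2.1.5]
$$\tfrac12\|\nabla\psi(y)-\nabla\psi(x)\|^2\le\psi(y)-\psi(x)-\nabla\psi(x)^\top(y-x)\le\tfrac12\|y-x\|^2. \tag{2.1}$$
Consequently $\|\nabla\psi(y)-\nabla\psi(x)\|^2\le(\nabla\psi(y)-\nabla\psi(x))^\top(y-x)$, and $x\mapsto x-\nabla\psi(x)$ is $1$-Lipschitz.

We use Prékopa's theorem [12], which states that marginals of log-concave functions are log-concave. Given a unit vector $w$, we write $x=y+tw$ with $y\perp w$. The letter $C$ denotes absolute constants.

### 2.1 Noise Floors and Descent Methods

We first remove the constraint from the definition of $\mathcal E_\sigma$.

**Lemma 2.1.** *For every scheme and every $\sigma>0$,*
$$\mathcal E_\sigma=\sup_{\phi,\,z}\Big\{\phi(0)-\phi(z)+z^\top G_\sigma\phi(0)+\frac{\epsilon_f}{\sigma}\|\nu_z\|\Big\}. \tag{2.2}$$

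*Proof.* By the Hahn decomposition, the last term is the maximum of $z^\top G_\sigma\epsilon(0)$ over admissible $\epsilon$. Given $\phi$ and $\epsilon$, put $v=G_\sigma f(0)$. The function $\phi(x)-v^\top x$ satisfies Assumption 1.2. By Assumption 1.3 it has a rest point at $0$ under the same noise, and its gap there is $\sup_z\{\phi(0)-\phi(z)+v^\top z\}$. After a translation, every rest point arises in this way with $v=0$. ∎

Thus $\mathcal E_\sigma$ is the smallest $\delta$ for which $\mathbb E\,g(x)$ is always a $\delta$-subgradient of $\phi$ at $x$. This ties the floor to the iteration $x_{k+1}=x_k-\alpha_kg(x_k)$ with predetermined steps. Part (i) below is the usual approximate subgradient argument; see, e.g., [6]. In this proposition only, the noise function may be chosen anew at each iteration, before the directions are drawn.

**Proposition 2.2.** *Fix a scheme, $\sigma$, $L$, $\mu$ and $\epsilon_f$.*

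*(i) There is a constant $A$ such that, if $0<\alpha_k\le\bar\alpha<2/A$, then*
$$\frac{\sum_{k<K}\alpha_k\mathbb E[\phi(x_k)-\phi^*]}{\sum_{k<K}\alpha_k}\le\frac1{1-\bar\alpha A/2}\left(\mathcal E_\sigma+\frac{\|x_0-x^*\|^2+A\sum_{k<K}\alpha_k^2}{2\sum_{k<K}\alpha_k}\right).$$

*(ii) For every $\delta<\mathcal E_\sigma$ there are $\phi$, $x_0$, a noise strategy and a constant $A'$ such that $\phi(x_k)-\phi^*>\delta$ for all $k$, with probability at least $1-A'\sum_k\alpha_k^2$.*

*Proof.* Assumptions 1.1–1.3 and $\|\nabla\phi\|^2\le2L(\phi-\phi^*)$ give $\mathbb E\|g(x)\|^2\le A(\phi(x)-\phi^*+1)$ for some $A$. Lemma 2.1 gives $G_\sigma f(x)^\top(x-x^*)\ge\phi(x)-\phi^*-\mathcal E_\sigma$. Expanding $\mathbb E\|x_{k+1}-x^*\|^2$ and summing proves (i).

For (ii), let $Z$ be the set of possible values of $G_\sigma\epsilon(x)$. It is independent of $x$, convex and symmetric. It has nonempty interior because $\nu_w\ne0$ for all $w\ne0$. Its interior is therefore dense in it, and the proof of Lemma 2.1 gives $\phi$ with
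$$\phi(0)-\phi^*>\delta,\qquad -G_\sigma\phi(0)\in\operatorname{int}Z.$$
Both properties persist on a small ball around $0$. On that ball, a convex combination of $n+1$ fixed noise functions makes $\mathbb E\,g(x)=0$. Started at $0$ and stopped on leaving the ball, the iterates form a martingale whose increments have second moments $O(\alpha_k^2)$. Doob's inequality proves (ii). ∎

### 2.2 Noise Floor of Gaussian Smoothing and Smoothing on a Sphere

The bias of a smoothing method is controlled by an extremal problem that can be solved exactly. For a random variable $X\ge0$, put $\Lambda(X)=\max_{a\ge0}a\,\mathbb E(X-a)_+$. Since $a(X-a)\le a(X-a)_+\le X^2/4$,
$$(\mathbb EX)^2/4\le\Lambda(X)\le\mathbb EX^2/4. \tag{2.3}$$

**Lemma 2.3.** *Let $V$ be a rotation-invariant random vector such that $X=\|V\|$ has a log-concave density. Then, for all $\psi\in\mathcal C$,*
$$J_V(\psi):=\mathbb E\Big[\psi(0)-\psi(V)+\nabla\psi(V)^\top V-\tfrac12\|\nabla\psi(V)\|^2\Big]\le\Lambda(X).$$

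*Proof.* The functional $J_V$ is concave and rotation invariant, so averaging $\psi$ over rotations does not decrease it. We may thus assume that $\psi(x)=\int_0^{\|x\|}p$, with $p(0)=0$ and $0\le p'\le1$. Then
$$J_V(\psi)=\mathbb E\Big[\int_0^Xrp'(r)\,dr-\tfrac12p(X)^2\Big].$$

Let $S(r)=\mathbb P(X>r)$ and $H(r)=\mathbb E(X-r)_+$, and let $a$ maximize $aH(a)$. Since $H'=-S$, we have $H(a)=aS(a)$. Put $p_*(r)=(r-a)_+$. The inequality $-p^2/2\le-pp_*+p_*^2/2$ gives
$$J_V(\psi)\le\int_0^\infty p'(r)k(r)\,dr+\tfrac12\mathbb E\,p_*(X)^2, \tag{2.4}$$
where
$$k(r)=\begin{cases}rS(r)-aS(a),&r\le a,\\ aS(r)-H(r),&r\ge a.\end{cases}$$

By Prékopa's theorem, $H$ is log-concave. Hence $S/H$ is nondecreasing where $H>0$, and it equals $1/a$ at $a$. This gives $k\ge0$ on $[a,\infty)$. On $[0,a]$, log-concavity gives $-S'\le S^2/H\le S/a$. So $rS(r)$ is nondecreasing there, and $k\le0$.

The right side of (2.4) is therefore largest for $p=p_*$. For this $p$, equality holds in (2.4) and $J_V=aH(a)$. ∎

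Let $V$ be $U$ or a standard Gaussian vector, and define
$$\beta_V(\ell)=\sup\{\psi(0)-\psi(z):\ \psi\in\mathcal C,\ \mathbb E\nabla\psi(V)=0,\ \|z\|=\ell\}.$$
The next lemma shows that, when $z$ is far away, only the component of $U$ orthogonal to $z$ matters.

**Lemma 2.4.** *We have $\beta_V(\ell)\le\Lambda(\|V\|)$ and $\beta_U(\ell)\le\Lambda_n+\frac{3}{2\sqrt\ell}$.*

*Proof.* Put $P=\nabla\psi(V)$. Apply the first inequality of (2.1) to the points $V$ and $z$, and take expectations. Since $\mathbb EP=0$, we get $\psi(0)-\psi(z)\le J_V(\psi)$. Lemma 2.3 proves the first claim.

Now let $V=U$ and $z=-\ell w$. By the first claim and (2.3) we may assume $\ell\ge1$. We may also assume $\psi(z)\le\psi(0)$. Write $U=Y+Tw$, so that $\mathbb E[T\mid Y]=0$ and $\|Y\|$ has the law of $R$. By (2.1),
$$P^\top z\le\psi(z)-\psi(U)+P^\top U\le\psi(0)-\psi(U)+P^\top U\le\tfrac12 .$$
Thus $w^\top P+\frac1{2\ell}$ is nonnegative and has mean $\frac1{2\ell}$. Since $T\le1$ and $\mathbb ET=0$, it follows that $\mathbb E[Tw^\top P]\le\frac1{2\ell}$. With $Q=\nabla\psi(Y)$,
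$$\mathbb E\|P-Q\|^2\le\mathbb E[Tw^\top(P-Q)]=\mathbb E[Tw^\top P]\le\tfrac1{2\ell}.$$

Let the subscript $\perp$ denote projection onto $w^\perp$. Then
$$\begin{aligned}P^\top U-\tfrac12\|P\|^2\le{}&Q_\perp^\top Y-\tfrac12\|Q_\perp\|^2+Tw^\top P\\&+(P_\perp-Q_\perp)^\top(Y-P_\perp)+\tfrac12\|P_\perp-Q_\perp\|^2 .\end{aligned}$$
The vector $U-P$ is a centered $1$-Lipschitz function of $U$, so $\mathbb E\|Y-P_\perp\|^2\le1$. Also $\mathbb E\psi(U)\ge\mathbb E\psi(Y)$ by Jensen's inequality. Hence
$$J_U(\psi)\le J_Y(\psi|_{w^\perp})+\frac1{2\ell}+\frac1{\sqrt{2\ell}}+\frac1{4\ell}.$$
Lemma 2.3, applied in $w^\perp$, proves the second claim. ∎

The following estimates are derived in Appendix A.1:
$$\frac{2n}{\pi}\le h_n^2\le\frac{2(n+1)}{\pi},\qquad \frac1{12}<\Lambda_n\le\frac14,\qquad \Lambda(\|U\|)\le\frac{16}{\pi^2}\Lambda_n . \tag{2.5}$$

**Theorem 2.5.** *Gaussian smoothing and spherical schemes satisfy $\mathcal E\le\sqrt{n\kappa/\pi}\,\epsilon_f$ for all $\kappa\ge1$. Moreover, for $\nu=n\,\mathbb E[\Theta\delta_\Theta]$ and $\sigma^4=h_n^2\epsilon_f^2/(2\Lambda_nL\mu)$,*
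$$\mathcal E_\sigma\le c_n\big(\sqrt\kappa+C\kappa^{1/4}\big)\epsilon_f .$$

*Proof.* Integration by parts gives $G_\sigma\phi(0)=\mathbb E\nabla\phi(\sigma V)$, where $V$ is Gaussian or $U$, respectively [9, 4]. For unit $w$, the number $h=\|\nu_w\|$ equals $\sqrt{2/\pi}$ or $h_n$, respectively.

The expression in (2.2) is unchanged when a linear function is added to $\phi$. We may therefore write $\phi(x)=\frac\mu2\|x\|^2+L\sigma^2\psi(x/\sigma)$, with $\psi\in\mathcal C$ and $\mathbb E\nabla\psi(V)=0$. Setting $\|z\|=\sigma\ell$ gives
$$\mathcal E_\sigma\le\sup_{\ell\ge0}\Big\{L\sigma^2\beta_V(\ell)+h\epsilon_f\ell-\tfrac12\mu\sigma^2\ell^2\Big\}. \tag{2.6}$$
Using $\beta_V\le\mathbb E\|V\|^2/4$ and optimizing $\sigma$ yields $\mathcal E\le h\epsilon_f\sqrt{\kappa\,\mathbb E\|V\|^2/2}$. Since $\mathbb E\|V\|^2$ is $n$ or $n/(n+2)$, the first claim follows from (2.5).

For the second claim, put $\ell_*=\sqrt{2\Lambda_n\kappa}$ and $\ell=s\ell_*$. With the stated $\sigma$, (2.6) becomes
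$$\mathcal E_\sigma\le\frac{c_n\sqrt\kappa\,\epsilon_f}{2}\,\sup_{s\ge0}\Big\{\frac{\beta_U(s\ell_*)}{\Lambda_n}+2s-s^2\Big\}.$$
For $s\le1/5$, the expression in braces is at most $16/\pi^2+9/25<2$. For $s\ge1/5$, it is at most $2+18\sqrt{5/\ell_*}$ by Lemma 2.4 and (2.5). Finally, $\ell_*\ge\sqrt{\kappa/6}$. ∎

### 2.3 Lower Bound for All Schemes

A general scheme may combine many radii with weights of both signs in order to cancel the bias. We construct a function on which every gain in bias is paid for by amplified noise.

In this subsection $S$, $H$ and $a$ are as in the proof of Lemma 2.3, with $X=R$, and $b=3H(a)$. We have $aH(a)=\Lambda_n$ and $H(a)\le a\le1$. By (2.5),
$$\tfrac1{12}<H(a)\le\tfrac12,\qquad a+b\ge2\sqrt{3\Lambda_n}>1 .$$
The trade-off at radius $r\geq 0$ is described by the continuous function
$$D(r)=\frac{r}{2H(a)}\int_a^{a+b}\mathbb P(rR\le s)\,ds .$$

**Lemma 2.6.** *We have $D(r)\le1$, with equality only at $r=1$.*

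*Proof.* For $0<r\le a+b$ we have $rR\le a+b$, so
$$D(r)=\frac{3rH(a)-r^2H(a/r)}{2H(a)}.$$
This formula holds near $r=1$. It gives $D(1)=1$ and, because $H(a)=aS(a)$, also $D'(1)=0$. Moreover,
$$2H(a)D''(1)=-2H(a)-2aS(a)+a^2S'(a)<0 .$$
So $r=1$ is a strict local maximum.

The density of $\log R$ is proportional to $e^{(n-1)t}\sqrt{1-e^{2t}}$ on $t<0$, which is log-concave. Applying Prékopa's theorem twice shows that
$$D(e^\rho)=\frac{e^\rho}{2H(a)}\int_{\log a}^{\log(a+b)}e^t\,\mathbb P(\log R\le t-\rho)\,dt$$
is log-concave in $\rho$. The strict local maximum is therefore the unique global maximum. ∎

Let $\ell=\sqrt{2\Lambda_n\kappa}$ and $\tau=a/\ell\le\sqrt{6/\kappa}$. For a unit vector $w$, define
$$\psi_w(y+tw)=\max_{p\perp w,\ \|p\|\le\lambda\le b}\Big\{p^\top y-\lambda(a+\tau t)-\tfrac12\|p\|^2-\tfrac12\tau^2\lambda^2\Big\}.$$
This is the conjugate of a $1$-strongly convex function of the vector $p-\tau\lambda w$. Hence $\psi_w\in\mathcal C$, and its gradient is that vector evaluated at the maximizer. Also $\psi_w(0)=\psi_w(-\ell w)=0$. The graph is a long valley that narrows towards $-\ell w$.

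Let $\lambda(x)$ be the maximizing $\lambda$. Write $U=Y+Tw$ and $R=\|Y\|$, and put
$$B(r)=-\ell\,\mathbb E\,\partial_w\psi_w(rU)=a\,\mathbb E\lambda(rU),\qquad B_\infty=3\Lambda_n\,\mathbb P(R>\tau T).$$
Let $\bar D=\max\{D,\frac12\}$. Appendix A.2 shows that there is an absolute constant $C_0$ such that, for $\tau\le1/200$ and all $r\ge0$,
$$B_\infty\ge3\Lambda_n(1-9\tau^2),\qquad 0\le r\,(B_\infty-B(r))\le2\Lambda_n(1+C_0\tau)\bar D(r). \tag{2.7}$$

**Theorem 2.7.** *Every scheme satisfies $\mathcal E\ge c_n(\sqrt\kappa-C)\,\epsilon_f$ for all $\kappa\ge1$.*

*Proof.* By enlarging $C$ we may assume $\tau\le1/200$. Choose units in which
$$L=1,\qquad\mu=1/\kappa,\qquad c_n\sqrt\kappa\,\epsilon_f=h_n\ell\epsilon_f=2\Lambda_n . \tag{2.8}$$
Put $\omega=(1-\mu)/(1+C_0\tau)$. The function $\phi_w=\omega\psi_w+\frac\mu2\|\cdot\|^2$ satisfies Assumption 1.2. Insert $\phi_w$ and $z=-\ell w$ in (2.2), and average over uniformly distributed $w$.

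First, $\phi_w(0)-\phi_w(z)=-\mu\ell^2/2=-\Lambda_n$. The contribution of the quadratic part of $\phi_w$ to $z^\top G_\sigma\phi_w(0)$ is linear in $w$, so it averages to zero.

Second, $\mathbb E_w\|\nu_w\|=h_n\|\nu\|/n$. The noise term therefore averages to $2\Lambda_n\|\nu\|/(n\sigma)$.

Third, $\psi_w(u)$ depends only on $r=\|u\|$ and $w^\top u$. By symmetry and the divergence theorem,
$$\mathbb E_w[\psi_w(u)w]=\frac ur\,\mathbb E[\psi_{e_1}(r\Theta)\Theta_1]=\frac un\,\mathbb E\,\partial_1\psi_{e_1}(rU)=-\frac{B(r)}{n\ell}\,u .$$
Assumption 1.3 gives $\int u^\top d\nu=n$. Together with (2.7), this yields
$$\begin{aligned}\omega\,\mathbb E_w\big[z^\top G_\sigma\psi_w(0)\big]&=\frac\omega n\int B(\sigma\|u\|)\,u^\top d\nu(u)\\&\ge\omega B_\infty-\frac{2\Lambda_n}{n\sigma}\int\bar D(\sigma\|u\|)\,d|\nu|(u).\end{aligned}$$

Adding the three contributions and using $\omega B_\infty\ge3\Lambda_n(1-C/\sqrt\kappa)$, we obtain
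$$\frac{\mathcal E_\sigma}{2\Lambda_n}\ge1-\frac C{\sqrt\kappa}+\frac1{n\sigma}\int\big(1-\bar D(\sigma\|u\|)\big)\,d|\nu|(u). \tag{2.9}$$
The integral is nonnegative by Lemma 2.6, and the theorem follows from (2.8). ∎

### 2.4 Noise Floor of a Fixed Scheme

We now fix the scheme and let $\kappa\to\infty$. The radius $\sigma$ may still depend on $\kappa$. Call the scheme *ray-positive* if $\nu=-\nabla q$ in the sense of distributions for some $q\in L^1$, and if for every unit vector $w$,
$$\int_0^\infty q(x+tw)\,dt\ge0\quad\text{for almost every }x. \tag{2.10}$$
The kernel $q$ may take negative values. An example is a positive multiple of $\mathbf 1_{\|u\|\le1}-2\cdot\mathbf 1_{\|u\|\le1/3}$.

Let $\hat\nu(\xi)=\int e^{i\xi^\top u}d\nu(u)$. A kernel $q$ exists exactly when $\hat\nu(\xi)$ is parallel to $\xi$ for all $\xi$. Necessity is clear. For sufficiency, define a signed measure $q$ by
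$$\int\zeta\,dq=\int\!\!\int_0^{u_1}\zeta(t,u_2,\dots,u_n)\,dt\,d\nu_{e_1}(u).$$
Since $\hat\nu_{e_1}$ vanishes on $\{\xi_1=0\}$, we have $i\xi_1\hat q=\hat\nu_{e_1}$. Hence $\hat\nu=i\xi\hat q$, that is, $\nu=-\nabla q$. Translation is then continuous on $q$ in total variation, so $q$ has a density.

The kernel is unique, and Assumption 1.3 gives $\int(1+\|u\|^2)|q|<\infty$. A cutoff argument shows that $\int\psi\,d\nu=\int q\nabla\psi$ whenever $\nabla\psi$ is Lipschitz. In particular, $\int q=1$.

**Lemma 2.8.** *Let $n\ge2$. If a scheme is not ray-positive, then there are $\psi\in\mathcal C$ and a unit vector $w$ such that*
$$\partial_w\psi\ge0\ \text{ everywhere},\qquad \gamma:=-\int\psi\,d\nu_w>0 .$$

*Proof.* Suppose that no such pair exists. Using both $w$ and $-w$, we see that $\int\psi\,d\nu_w=0$ for every convex $\psi$ with Lipschitz gradient and $\partial_w\psi=0$. Apply this to $\frac12\|y\|^2$ and to $\frac12\|y\|^2+\|\xi\|^{-2}\cos(\xi^\top y+c)$, where $0\neq\xi\perp w$ and $c\in\mathbb R$. It follows that $\hat\nu(\xi)$ is parallel to $\xi$, so the kernel $q$ exists.

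Let $Q(x)$ be the integral in (2.10), and suppose that $Q<0$ on a set of positive measure. By Lebesgue differentiation, there are smooth compactly supported functions $\zeta(y)\in[0,1]$ and $k(t)\ge0$ with $\int k=1$ and $\int Q\zeta k<0$. Put $A(t)=\int(t-s)_+k(s)\,ds$ and
$$\psi_0(y+tw)=A(t)\zeta(y)+A(t-m)(1-\zeta(y))+\eta\log(1+e^t).$$
Then $\partial_t\psi_0\ge0$. As $m\to\infty$ and $\eta\downarrow0$,
$$\int q\,\partial_t\psi_0\to\int qA'\zeta=\int Q\zeta k<0 .$$
Fix $m$ and $\eta>0$ for which the left side is negative.

The Hessian of $\psi_0$ is bounded, its mixed block $\partial_t\nabla_y\psi_0$ has compact support, and $\partial_t^2\psi_0$ is continuous and positive. Hence $\psi_0+K\|y\|^2$ is convex for large $K$. A small multiple of this function has the required properties, a contradiction. Thus (2.10) holds. ∎

**Theorem 2.9.** *As $\kappa\to\infty$, the ratio $\mathcal E/\epsilon_f$ has exact order $\sqrt\kappa$ for a ray-positive scheme, and exact order $\kappa$ for every other scheme.*

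*Proof.* Suppose first that the scheme is ray-positive. The lower bound is Theorem 2.7. For the upper bound, choose units with $L=\sigma=1$. Let $0$ be a rest point with gap $\Delta$, and write $x^*=-\ell w$.

For almost every $y\perp w$, both tails
$$Q_+(s)=\int_s^\infty q(y+tw)\,dt,\qquad Q_-(s)=\int_{-\infty}^sq(y+tw)\,dt$$
are nonnegative for all $s$. Their sum $m(y)$ is a probability density on $w^\perp$. With $j(t)=\phi(y+tw)$, Fubini's theorem gives
$$\ell\int q(y+tw)j'(t)\,dt-m(y)\big(j(0)-j(-\ell)\big)=\int j''(s)\Big[\ell Q_+(s)-m(y)\min\{\ell,(-s)_+\}\Big]ds .$$
The bracket is at least $-(-s)_+Q_-(s)$, and $0\le j''\le1$. So the right side is at least $-\frac12\int t^2|q(y+tw)|\,dt$.

Integrate over $y$, using $\phi(y)\ge\phi(0)-\sqrt{2\Delta}\|y\|$ and $\phi(x^*+y)\le\phi^*+\frac12\|y\|^2$. With $M_i=\int\|u\|^i|q|$, we get
$$\Delta-M_1\sqrt{2\Delta}-M_2\le\ell\,w^\top G_1\phi(0)\le\sqrt{2\Delta/\mu}\;\epsilon_f\|\nu\| .$$
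In the original units, this gives $\mathcal E_\sigma=O\big(L\sigma^2+\epsilon_f^2/(\mu\sigma^2)\big)$. Hence $\mathcal E=O(\sqrt\kappa\,\epsilon_f)$.

Now suppose that the scheme is not ray-positive. Take $\psi$, $w$ and $\gamma$ from Lemma 2.8, and put $d=\frac12\int\|u\|^2d\nu_w$. For $\kappa\ge\max\{2,4|d|/\gamma\}$, insert
$$\phi(x)=\tfrac L2\sigma^2\psi(x/\sigma)+\tfrac\mu2\|x\|^2,\qquad z=-\ell w$$
in (2.2). Since $\psi(0)\ge\psi(z/\sigma)$, maximizing over $\ell\ge0$ gives
$$\mathcal E_\sigma\ge\frac1{2\mu}\Big(\frac{\gamma L\sigma}4+\frac{\epsilon_f\|\nu_w\|}\sigma\Big)^2\ge\tfrac12\gamma\|\nu_w\|\,\kappa\epsilon_f . \tag{2.11}$$

Finally, Taylor's theorem shows that every scheme satisfies $\|G_\sigma f-\nabla\phi\|\le A_1L\sigma+A_2\epsilon_f/\sigma$ for some $A_1,A_2$. Since $\phi-\phi^*\le\|\nabla\phi\|^2/(2\mu)$,
$$\mathcal E\le2A_1A_2\,\kappa\epsilon_f . \tag{2.12}$$
This completes the proof. ∎

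We can now identify the optimal schemes.

**Corollary 2.10.** *A fixed scheme satisfies $\liminf_{\kappa\to\infty}\mathcal E/(\sqrt\kappa\,\epsilon_f)=c_n$ if and only if it is spherical.*

*Proof.* Sufficiency follows from Theorems 2.5 and 2.7. For necessity, use the units (2.8), and choose $\kappa_j\to\infty$ and $\sigma_j$ with $\mathcal E_{\sigma_j}\to2\Lambda_n$.

We claim that the radii $\sigma_j$ are bounded. No finite measure reproduces the gradient at $0$ of every smooth compactly supported function. So some function $\phi_0$, obtained by slightly perturbing $\frac38\|x\|^2$, satisfies $\frac12I\preceq\nabla^2\phi_0\preceq I$ and $G_1\phi_0(0)\ne\nabla\phi_0(0)$. Using $\sigma^2\phi_0(x/\sigma)$ in (2.2) gives $\mathcal E_\sigma\ge c\sigma^2$ for all $\kappa\ge2$, with $c>0$. This proves the claim.

Pass to a subsequence with $\sigma_j\to\sigma\ge0$. By (2.9) and dominated convergence, $\bar D(\sigma\|u\|)=1$ for $|\nu|$-almost every $u$. By Lemma 2.6, $\sigma>0$ and $\nu$ is supported on the sphere of radius $1/\sigma$.

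Theorem 2.9 gives $\nu=-\nabla q$ with $q\in L^1$. Thus $q$ is constant inside this sphere and zero outside it. So $q$ is the uniform density on a ball, and the scheme is spherical. ∎

### 2.5 Smoothing vs. Other Gradient Approximations

Every deterministic scheme falls in the second case of Theorem 2.9, because an integrable kernel whose gradient has finite support must vanish. This includes interpolation along any fixed set of directions, and the spherical designs of [3].

The same holds for every scheme whose mean is exact on cubic polynomials, such as the higher-order kernels of [11]. Indeed, a ray-positive kernel has nonnegative marginals on hyperplanes. Hence $\int u_1^3\,d\nu_{e_1}=3\int u_1^2q>0$, whereas exactness requires this integral to vanish.

For two standard families we also obtain the dependence on $n$.

**Corollary 2.11.** *The following hold for $\kappa\ge\kappa_0$, where $\kappa_0$ and the implied constants are independent of $n$.*

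*(i) Forward and central finite differences have $\mathcal E\asymp n\kappa\epsilon_f$.*

*(ii) Let $\tilde u_i=u_i/N$, where the entries of $u_i$ are i.i.d. from a fixed symmetric non-Gaussian law with variance one and a finite eighth moment. Then $\mathcal E\asymp\sqrt n\,\kappa\epsilon_f$.*

*Proof.* In dimension two, these schemes have no kernel. In case (i), $\hat\nu(\xi)$ is $(e^{i\xi_j}-1)_j$ or $(i\sin\xi_j)_j$, which is not always parallel to $\xi$. In case (ii), $i\hat\nu$ is the gradient of the characteristic function of the direction. Parallelism would make its law rotation invariant. By Maxwell's theorem, a rotation-invariant law with independent entries is Gaussian.

Take $\psi$, $w$ and $\gamma$ from Lemma 2.8 in dimension two. With $m=\lfloor n/2\rfloor$, define
$$\Psi(x)=\sum_{j\le m}\psi(x_{2j-1},x_{2j}),\qquad W=(w,\dots,w)/\sqrt m,$$
padding $W$ with a zero if $n$ is odd. Then $\Psi\in\mathcal C$ and $\partial_W\Psi\ge0$. On block-separable functions, the mean of each scheme acts block by block. So both $\gamma$ and $d$ are multiplied by $\sqrt m$.

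In case (i), $\|\nu_W\|\ge\sum_j|W_j|\ge\sqrt m$. In case (ii), let $u$ be one direction, with entries $u_j$. Hölder's inequality gives
$$\|\nu_W\|=\mathbb E|W^\top u|\ge\max\{3,\mathbb Eu_1^4\}^{-1/2}.$$
Both lower bounds now follow from (2.11).

For the upper bounds we use (2.12). In case (i), Taylor's theorem in each coordinate gives $A_1=\sqrt n/2$ and $A_2=2\sqrt n$, as in [2].

In case (ii) we may take $A_2=1$. To bound $A_1$, set $L=\sigma=1$ and $x=0$. Expanding $\phi(u)$ in $u_j$ about $u_j=0$ gives
$$\big|\mathbb E[\phi(u)u_j]-\mathbb E\,\partial_j\phi(u)\big|\le1+\tfrac12\mathbb E|u_1|^3 .$$
Since $\|\mathbb E\nabla\phi(u)-\nabla\phi(0)\|\le\sqrt n$, we may take $A_1=(2+\frac12\mathbb E|u_1|^3)\sqrt n$. ∎

Part (ii) includes simultaneous perturbation with random signs [14]. It also applies to interpolation along the rows of a Hadamard matrix with independent random column signs, which has the same mean up to the scale of $\sigma$.

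## 3 Final Remarks

The norm condition and the noise floor rank gradient approximations differently. Finite differences satisfy the norm condition with few samples [2], but their floor exceeds the optimum by a factor of order $\sqrt{n\kappa}$. Rotating the same $n$ directions uniformly at random at each iteration makes the floor asymptotically optimal. This requires a radius of order $(n\kappa)^{1/4}\sqrt{\epsilon_f/L}$, which is larger than the usual finite difference interval. The leading constant of Gaussian smoothing is within a factor $1+O(1/n)$ of $c_n$, but never equals it.

Our results concern limiting accuracy. They do not give the number of evaluations needed to approach it, and they do not cover estimators that are nonlinear in the function values. The absolute constants in the lower-order terms have not been optimized and are large. We do not know whether spherical schemes are exactly optimal at each finite $\kappa$, and the sharp constant for $n=2$ is not covered by our proof.

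## A Derivations

### A.1 Derivation of (2.5)

Let $\chi_n$ be the norm of a standard Gaussian vector in $\mathbb R^n$. Then $\mathbb E\chi_n\,\mathbb E|\Theta_1|=\sqrt{2/\pi}$ and $\mathbb E\chi_n\,\mathbb E\chi_{n+1}=n$. Hence
$$h_n=\sqrt{2/\pi}\;\frac{n}{\mathbb E\chi_n}=\sqrt{2/\pi}\;\mathbb E\chi_{n+1}.$$
The inequality $\mathbb E\chi_k\le\sqrt k$ gives both bounds on $h_n$.

Next, $R$ has the law of $\|U\|\sqrt{1-\Theta_1^2}$ with independent factors. The mean $m$ of the second factor increases with $n$ and equals $\pi/4$ for $n=3$. Thus $\mathbb ER=\frac n{n+1}m\ge\frac{3\pi}{16}$, and (2.3) gives
$$\frac1{12}<\frac{9\pi^2}{1024}\le\Lambda_n\le\frac14.$$
Jensen's inequality gives $\Lambda_n\ge\Lambda(m\|U\|)=m^2\Lambda(\|U\|)$, which completes (2.5).

Finally, $\mathbb ER\ge\mathbb ER^2=\frac{n-1}{n+2}$. With (2.3) and the bounds on $h_n$, this gives the bounds on $c_n$ stated in Section 1.2.

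### A.2 Derivation of (2.7)

After maximizing over $p$, the objective defining $\psi_w$ has derivative
$$(\|y\|-\lambda)_+-a-\tau t-\tau^2\lambda$$
in $\lambda$. This derivative is strictly decreasing, so
$$b-\lambda(rU)=\int_0^b\mathbf 1\big\{(rR-s)_+\le a+\tau rT+\tau^2s\big\}\,ds .$$
For $r>0$, the event in the integrand contains $\{R\le\tau T\}$ and is contained in $\{R\le\tau T+(s+a+\tau^2b)/r\}$. Since $ab=3\Lambda_n$, the function $D_\tau(r)=r(B_\infty-B(r))/(2\Lambda_n)$ satisfies
$$0\le D_\tau(r)\le\frac r{2H(a)}\int_a^{a+b}\mathbb P\Big(\tau T<R\le\tau T+\frac{s+\tau^2b}r\Big)\,ds. \tag{A.1}$$

*Radii $r\le500$.* The probability in (A.1) is at most $\mathbb P(rR\le s+\tau r+\tau^2b)$. Shifting the interval of integration, and using $H(a)>1/12$ and $b\le3/2$, gives
$$D_\tau(r)\le D(r)+6r(\tau r+2\tau^2)\le D(r)+C\tau .$$

*Radii $r\ge500$.* The pair $(R,T)$ has density $\frac12(n-1)h_n\rho^{n-2}\le\frac12n^2\rho^{n-2}$ on the half-disk $\{\rho\ge0,\ \rho^2+t^2\le1\}$. Since $n^22^{3-n}\le9$ for $n\ge3$, we obtain, whenever $\tau+v\le\frac12$,
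$$\mathbb P(\tau T<R\le\tau T+v)\le n^2v(\tau+v)^{n-2}\le9v(\tau+v).$$
In (A.1) we have $v\le3/r$. Since $b=3H(a)$ and $\tau\le1/200$,
$$D_\tau(r)\le\tfrac{81}2\,(\tau+3/r)\le\tfrac12 .$$

As $\bar D\ge\frac12$, the two cases give $D_\tau\le(1+C_0\tau)\bar D$. The same density bound gives $\mathbb P(R\le\tau T)\le\mathbb P(R\le\tau)\le9\tau^2$, which proves the estimate for $B_\infty$.
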